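# Optimal Margin Bounds for Multi-Class Deep Boosting via Merged Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin bound of Kuznetsov, Mohri and Syed for convex ensembles over $c$ classes multiplies a weighted average of single-label Rademacher complexities by $8c$. We show that if the scores of up to $j$ labels are summed before the complexity is measured, the optimal coefficient has order $(c/j)\sqrt{\log(2c)/\log(2c/j)}$, for every $j$. For families of classifiers closed under merging labels, such as decision trees, the original complexities can be kept and $8c$ drops to order $\sqrt{\log\min\{c,2/\rho\}}$, where $\rho$ is the margin. We also remove the logarithm of the sample size from the cost of combining families. Each improvement comes with a matching lower bound.

## 1 Introduction

Deep boosting [Cortes et al., 2014] builds an ensemble $f=\sum_t\alpha_th_t$ from families $H_1,\dots,H_p$ of different complexities. Its multi-class version rests on Theorem 1 of Kuznetsov, Mohri and Syed [2014]. In the notation of Section 2, that theorem states that, with high probability, every $f$ satisfies

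$$R(f)\le \widehat R_{S,\rho}(f)+\frac{8c}{\rho}\sum_{t}\alpha_t\mathfrak R_m(\Pi_1(H_{k_t}))+O\Bigg(\sqrt{\frac{\log p}{\rho^2m}\log\frac{\rho^2c^2m}{4\log p}}\Bigg).\tag{1}$$

Later work reduced the dependence on $c$ in two ways. Cortes et al. [2016] replaced $c\,\mathfrak R_m(\Pi_1(H))$ with a vector Rademacher complexity and kept the same remainder. Lei et al. [2019] and Foster and Rakhlin [2019] used worst-case complexities, at the price of logarithms of $m$.

We keep scalar, distribution-dependent complexities and the mixture weights, and we determine the best coefficients up to absolute constants. Our general bound implies both (1) and the multi-class bound of Cortes et al. [2016], up to such a constant. Its complexity term can be smaller than both of theirs by a factor of order $\sqrt{c/\log c}$.

Section 2 states the results. Appendices A–D contain the proofs, and Appendix E compares the results with earlier work.

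## 2 Learning guarantees with merged labels

Let $\mathcal Y=[c]$ with $c\ge2$, and let $S=((x_i,y_i))_{i\le m}$ be drawn i.i.d. from $\mathcal D$. Define

$$\rho_f(x,y)=f(x,y)-\max_{y'\ne y}f(x,y'),\qquad R(f)=\Pr_{\mathcal D}[\rho_f\le0],\qquad \widehat R_{S,\rho}(f)=\frac1m\sum_i1_{\rho_f(x_i,y_i)\le\rho}.$$

Let $H_1,H_2,\dots$ be finitely or countably many nonempty families of functions $\mathcal X\times\mathcal Y\to[0,1]$. An *ensemble* is a finite convex combination $f=\sum_t\alpha_th_t$ with $h_t\in H_{k_t}$, taken together with this representation. Throughout, $\sigma$ and $\epsilon$ denote independent uniform signs, $C$ is an absolute constant that may change from line to line, and suprema are assumed measurable.

For scalar and vector-valued classes $G$, respectively, put

$$\mathfrak R_m(G)=\frac1m\mathrm E\sup_{g\in G}\sum_i\sigma_ig(x_i),\qquad \mathfrak R^{\rm vec}_m(G)=\frac1m\mathrm E\sup_{g\in G}\sum_i\langle\epsilon_i,g(x_i)\rangle .$$

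Write $h(x)\in\mathbb R^c$ for the score vector, and let $\Pi_1(H)=\{x\mapsto h(x,y):h\in H,\ y\in\mathcal Y\}$. Merging a set $A$ of labels gives the score $h(x,A)=\sum_{y\in A}h(x,y)$ and the class $H^A=\{x\mapsto h(x,A):h\in H\}$. Define

$$\mathfrak R_{m,j}(H)=\max_{|A|\le j}\mathfrak R_m(H^A),\qquad \kappa(c,j)=\frac cj\sqrt{\frac{\log 2c}{\log(2c/j)}}.$$

Finally, let $b\in[1,c]$ satisfy $h(x,\mathcal Y)\le b$ for all base hypotheses $h$ and all $x$. The choice $b=c$ is always valid.

**Theorem 1.** *Fix $\rho>0$, $j\in[c]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every ensemble satisfies*

$$R(f)\le\widehat R_{S,\rho}(f)+\frac C\rho\sum_t\alpha_t\Bigg[\kappa(c,j)\,\mathfrak R_{m,j}(H_{k_t})+\sqrt{\frac{\log(eb)\log(k_t+1)}{m}}\Bigg]+\sqrt{\frac{\log\frac1\delta}{2m}}.\tag{2}$$

*The same statement holds with $\mathfrak R_m^{\rm vec}$ in place of $\kappa(c,j)\mathfrak R_{m,j}$.*

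We have $\kappa(c,1)=c$ and $\mathfrak R_{m,1}(H)\le\mathfrak R_m(\Pi_1(H))$. The case $j=1$ therefore gives (1), up to a constant, with $\log(eb)$ in place of $\log\frac{\rho^2c^2m}{4\log p}$. At the other end, $\kappa(c,c)=\sqrt{\log_2 2c}$.

Call $H$ *closed under merging* if $H^A\subseteq\Pi_1(H)$ for every nonempty $A$. For such families we can take $b=1$, and $\mathfrak R_{m,c}(H)\le\mathfrak R_m(\Pi_1(H))$. Thus (1) holds with $C\sqrt{\log c}$ in place of $8c$ and with a remainder of order $\sqrt{\log p/(\rho^2m)}$.

The dependence on $c$ can disappear altogether. Call $h$ a *classifier* if $h(x)$ is a standard basis vector for every $x$.

**Theorem 2.** *Assume that each $H_k$ lies in the convex hull of the classifiers it contains. Fix $\rho\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every ensemble satisfies*

$$R(f)\le\widehat R_{S,\rho}(f)+\frac C\rho\sum_t\alpha_t\Bigg[\sqrt{\log\min\Big\{c,\frac2\rho\Big\}}\;\mathfrak R_{m,c}(H_{k_t})+\sqrt{\frac{\log(k_t+1)}{m}}\Bigg]+\sqrt{\frac{\log\frac1\delta}{2m}}.$$

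Kuznetsov et al. [2014] use decision trees with a distribution over labels at each leaf. Such a tree is a mixture of trees of the same shape with one label per leaf. These families are also closed under merging: at each leaf, give the mass of $A$ to label 1 and the rest to label 2. Theorem 2 thus gives a guarantee in terms of the same complexities $\mathfrak R_m(\Pi_1(H_k))$ as (1), with a coefficient bounded independently of $c$.

For the lower bounds, let $\Delta(\mathcal G)=\mathrm E\sup_{f\in\mathcal G}[R(f)-\widehat R_{S,\rho}(f)]$.

**Theorem 3.** *Let $c\ge3$ and $0<\rho\le1/16$, and let $D$ be an integer. In each case below, there are a distribution and families with the stated properties.*

*(a) If $D\ge c$ and $m\ge D\log c$, there is a family $H$ such that, for all $j\in[c]$,*
$$\kappa(c,j)\mathfrak R_{m,j}(H)\le C\rho\sqrt{\frac{D\log c}m}\qquad\text{and}\qquad\Delta(H)\ge\frac1C\sqrt{\frac{D\log c}{m}}.$$

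*(b) If $D\ge\rho^{-3}$ and $m\ge D\log(1/\rho)$, there are two families of classifiers, both closed under merging, and a set $\mathcal G$ of ensembles such that*
$$\sum_t\alpha_t\mathfrak R_m(\Pi_1(H_{k_t}))\le3\rho\sqrt{\frac Dm}\ \text{ on }\mathcal G\qquad\text{and}\qquad \Delta(\mathcal G)\ge\frac1C\sqrt{\frac{D\log\min\{c,2/\rho\}}m}.$$

*(c) If $b\in[1,c]$, $p\ge(c/\rho^2)^8$ and $m\ge\rho^{-2}\log(eb)\log p$, there are $p$ one-element families with $h(x,\mathcal Y)\le b$ whose convex hull $\mathcal G$ satisfies*
$$\Delta(\mathcal G)\ge\frac1{C\rho}\sqrt{\frac{\log(eb)\log p}{m}}.$$

By McDiarmid's inequality, the supremum defining $\Delta$ fluctuates by $O(m^{-1/2})$. Taking $D$ large in (a) and (b) therefore shows that the coefficients in Theorems 1 and 2 are optimal. One-element families have $\mathfrak R_{m,j}=0$, so (c) shows that the remainder in (2) is optimal too.

## 3 Conclusion

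We determined, up to absolute constants, the coefficient of the merged-label complexity for every $j$ and the cost of combining families. The constant in Theorem 1 is not explicit, because it comes from the Bednorz–Latała and majorizing measure theorems. We do not know whether Theorem 2 extends to all real-valued families closed under merging.

## A Proof of Theorem 1

The proof draws on the sampling of voters [Schapire et al., 1998], on mutual-information bounds and their chaining [Russo and Zou, 2016, Steinke and Zakynthinou, 2020, Asadi et al., 2018], and on the structure theory of Rademacher averages [Talagrand, 2005, Bednorz and Latała, 2014]. Recovering labels from subsets of labels is the idea behind output codes [Dietterich and Bakiri, 1995].

A *factorization* is a finite list of linear maps $P_l:\mathbb R^c\to\mathbb R^{n_l}$ and $Q_l:\mathbb R^{n_l}\to\mathbb R^c$ with two properties:

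- **(F1)** For every $v$, the vector $\sum_lQ_lP_lv-v$ is a multiple of $\mathbf 1=(1,\dots,1)$.
- **(F2)** For all finite sequences $(l_s,z_s)$, we have $\mathrm E\|\sum_s\epsilon_sQ_{l_s}z_s\|_\infty^2\le\sum_s\|z_s\|_2^2$.

Its complexity is $\mathfrak C(H)=\sum_l\mathfrak R_m^{\rm vec}(P_lH)$. Theorem 4 below shows that (2) holds with $\mathfrak C$ in place of $\kappa(c,j)\mathfrak R_{m,j}$.

*Proof of Theorem 1.* The single pair $P=Q=\mathrm{Id}$ is a factorization, which gives the last statement.

For (2), choose a power of two $q\in[2c/j,4c/j)$ and set
$$d=\Big\lceil\frac{\log c}{\log q}\Big\rceil\le\frac{2\log 2c}{\log(2c/j)}.$$
Identify $\mathcal Y$ with a subset of $\mathbb F_q^d$. For $l=(\xi,a)\in\mathbb F_q^d\times\mathbb F_q$, let $A_l=\{y\in\mathcal Y:\xi\cdot y=a\}$. Two distinct labels have equal inner products with a fraction $1/q$ of the vectors $\xi$. Hence, writing $v(A)=\sum_{y\in A}v_y$,

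$$q^{-d}\sum_lv(A_l)\,1_{A_l}=\Big(1-\frac1q\Big)v+\frac{v(\mathcal Y)}q\mathbf 1.\tag{3}$$

The functions $l\mapsto1_{A_l}(y)$, indexed by $y$, have VC dimension at most $d$. Indeed, if $n$ affine equations are shattered, imposing them one at a time gives a strictly decreasing chain of nonempty affine subspaces starting from $\mathbb F_q^d$, so $n\le d$. Chaining with the uniform entropy bound for VC classes [van der Vaart and Wellner, 1996, Theorems 2.2.4 and 2.6.4] then gives an absolute constant $C_0$ such that, for real $z_s$,

$$\mathrm E\Big\|\sum_s\epsilon_sz_s1_{A_{l_s}}\Big\|_\infty^2\le C_0^2\,d\sum_sz_s^2 .$$

By this inequality and (3), the maps

$$P_lv=\frac{C_0\sqrt d}{(1-1/q)q^d}\,v(A_l),\qquad Q_lz=\frac{z\,1_{A_l}}{C_0\sqrt d}$$

form a factorization. Splitting $A$ into pieces of size at most $j$ gives $\mathfrak R_m(H^A)\le\lceil|A|/j\rceil\,\mathfrak R_{m,j}(H)$. For each $\xi$, the $q$ sets $A_{(\xi,a)}$ partition $\mathcal Y$. Therefore

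$$\mathfrak C(H)\le2C_0\sqrt d\,(q+c/j)\,\mathfrak R_{m,j}(H)\le C\kappa(c,j)\mathfrak R_{m,j}(H).\qquad\square$$

It remains to establish the general bound.

**Theorem 4.** *For any factorization, Theorem 1 holds with $\mathfrak C(H_{k_t})$ in place of $\kappa(c,j)\mathfrak R_{m,j}(H_{k_t})$.*

We use three lemmas, proved in Appendix B. Define $\gamma(+1,r)=1_{r\le0}$ and $\gamma(-1,r)=-1_{r\le\rho}$. Let $|v|_\circ=\min_{a\in\mathbb R}\|v-a\mathbf 1\|_\infty$. The margin of a score vector at any label is 2-Lipschitz for this seminorm.

**Lemma 5.** *(i) Let $\Omega(f)\ge0$ not depend on the sample, and suppose that*
$$\mathrm E_{S,\sigma}\sup_f\Big[\sum_i\gamma(\sigma_i,\rho_f(x_i,y_i))-\Omega(f)\Big]\le0 .$$
*Then, with probability at least $1-\delta$, all $f$ satisfy $R(f)\le\widehat R_{S,\rho}(f)+2\Omega(f)/m+\sqrt{\log(1/\delta)/(2m)}$.*

*(ii) Let $Y_1,Y_2,\dots$ be functions of $m$ independent variables, each changing by at most 1 when one variable changes. Then $\mathrm E\sup_k[Y_k-\mathrm EY_k-2\sqrt{m\log(k+1)}]\le0$.*

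The next lemma encodes a hypothesis by a random message that carries a bounded amount of information. For fixed $x_1,\dots,x_m$, define

$$W(H)=\min_{J\subseteq[m]}\Big\{m-|J|+\sum_l\mathrm E_\epsilon\sup_{h\in H}\sum_{i\in J}\langle\epsilon_i,P_lh(x_i)\rangle\Big\}.\tag{4}$$

**Lemma 6.** *Fix $h^0\in H$. There is a distribution $\mu$ on countably many messages $\omega$, each specifying an index $l(\omega)$ and vectors $z_1(\omega),\dots,z_m(\omega)$, with the following property. For every $h\in H$ there is a finitely supported distribution $\nu$ on messages such that*

$$\mathrm{KL}(\nu\|\mu)\le3,\qquad \mathrm E_\nu\sum_i\|z_i\|_2^2\le CW(H)^2,\qquad \sum_i\big|h(x_i)-h^0(x_i)-\mathrm E_\nu Q_lz_i\big|_\circ\le CW(H).$$

The last lemma is the main step. If margins can be estimated from repeated messages, then the generalization gap is controlled by the information in a single message.

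**Lemma 7.** *Let $\sigma$ be uniform on $\{\pm1\}^m$. Let $Z$ be finitely valued, with $I(\sigma;Z)\le I$ for some $I>0$, and let $Z^1,Z^2,\dots$ be conditionally i.i.d. copies of $Z$ given $\sigma$. Let $r_i$ and $V_i\ge r_i^2$ be functions of $\sigma$. Suppose that for every $n\ge1$ there is a function $\hat r$ of $(Z^1,\dots,Z^n)$ with $|\hat r_i-r_i|\le a_i+a_i'$, where $a_i,a_i'\ge0$ are random variables satisfying*

$$\mathrm E[a_i^2\mid\sigma]\le V_i/n,\qquad \mathrm E\sum_ia_i'\le\Lambda .$$

*Then, with $v=\mathrm E\sum_iV_i$,*
$$\mathrm E\sum_i\gamma(\sigma_i,r_i)\le\frac C\rho\big(\sqrt{Iv}+\Lambda\big).$$

We also use the probability weights $w_0=\frac12$ and $w_n=\frac1{2n(n+1)}$ for $n\ge1$. They satisfy $\log(1/w_n)\le\log2+2\log(n+1)$.

*Proof of Theorem 4.* Fix $S$. Let $W_k=W(H_k)$, and apply Lemma 6 to each $H_k$ to obtain $h_k^0$ and $\mu_k$. Set

$$\tau=\sqrt{m\log(eb)},\quad s_k=\sqrt{\log_2(k+1)},\quad N_k=1+\lfloor s_kW_k/\tau\rfloor,\quad \Gamma(f)=\sum_t\alpha_t(W_{k_t}+\tau s_{k_t}).$$

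Let the ensemble $f$ depend arbitrarily on $\sigma$. Put $r_i=\rho_f(x_i,y_i)$, and let $\nu_t$ be the distribution that Lemma 6 assigns to $h_t\in H_{k_t}$.

*The message.* Given $\sigma$, select term $t$ with probability $\alpha_t/s_{k_t}$, and select nothing with the remaining probability. If nothing is selected, let $Z=0$. Otherwise put $k=k_t$, draw $\omega_1,\dots,\omega_{N_k}$ independently from $\nu_t$, and let $Z=(k,\omega_1,\dots,\omega_{N_k})$.

Consider the reference law that picks $k\ge0$ with probability $w_k$ and then draws from $\mu_k^{\otimes N_k}$. Mutual information is at most the expected divergence from any fixed law. The chain rule and the convexity of KL therefore give

$$I(\sigma;Z)\le\log2+\mathrm E\sum_t\frac{\alpha_t}{s_{k_t}}\big(2\log(k_t+1)+3N_{k_t}\big)\le \frac{C\,\mathrm E\Gamma(f)}{\tau}.\tag{5}$$

*The estimator.* Decode $Z$ as

$$X_i=s_k\Big(h_k^0(x_i)+\frac1{N_k}\sum_{u\le N_k}Q_{l(\omega_u)}z_i(\omega_u)\Big),$$

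with $X_i=0$ if $Z=0$. A bar will denote an average over $n$ copies. Let $\hat r_i$ be the margin of $\bar X_i$ at $y_i$. Write $X_i=X_i^{(1)}+X_i^{(2)}+X_i^{(3)}$, where

$$X_i^{(1)}=s_kh_t(x_i),\qquad X_i^{(2)}=\frac{s_k}{N_k}\sum_u\big(Q_{l(\omega_u)}z_i(\omega_u)-\mathrm E_{\nu_t}Q_lz_i\big),$$
$$X_i^{(3)}=s_k\big(h_k^0(x_i)+\mathrm E_{\nu_t}Q_lz_i-h_t(x_i)\big).$$

All three are zero when nothing is selected. Then $|\hat r_i-r_i|\le a_i+a_i'$ with

$$a_i=2\|\bar X_i^{(1)}-f(x_i)\|_\infty+2\|\bar X_i^{(2)}\|_\infty,\qquad a_i'=2|\bar X_i^{(3)}|_\circ .$$

Let $\theta=2+\log b$. The Khintchine and Minkowski inequalities give $\mathrm E\|\sum_s\epsilon_sv_s\|_\theta^2\le(\theta-1)\sum_s\|v_s\|_\theta^2$. Moreover, $\|h(x)\|_\theta\le b^{1/\theta}\le e$ for every base hypothesis. Since $\mathrm E[X_i^{(1)}\mid\sigma]=f(x_i)$, symmetrization yields

$$\mathrm E\big[\|\bar X_i^{(1)}-f(x_i)\|_\infty^2\mid\sigma\big]\le\frac{4e^2\log(eb)}n\sum_t\alpha_ts_{k_t}.$$

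Conditionally on the selected terms, $\bar X_i^{(2)}$ is a sum of independent centered vectors. Symmetrization and (F2) yield

$$\mathrm E\big[\|\bar X_i^{(2)}\|_\infty^2\mid\sigma\big]\le\frac4n\sum_t\alpha_t\frac{s_{k_t}}{N_{k_t}}\mathrm E_{\nu_t}\|z_i\|_2^2 .$$

Let $V_i$ be $8n$ times the sum of these two right-hand sides. It does not depend on $n$, and $V_i\ge1\ge r_i^2$. Since $N_k\ge s_kW_k/\tau$, Lemma 6 gives $\sum_iV_i\le C\tau\Gamma(f)$. It also gives $\mathrm E\sum_ia_i'\le C\,\mathrm E\Gamma(f)$.

Lemma 7 and (5) now show that $\mathrm E_\sigma\sum_i\gamma(\sigma_i,r_i)\le(C_1/\rho)\,\mathrm E_\sigma\Gamma(f)$ for an absolute constant $C_1$. The dependence of $f$ on $\sigma$ was arbitrary, so

$$\mathrm E_\sigma\sup_f\Big[\sum_i\gamma(\sigma_i,\rho_f(x_i,y_i))-\frac{C_1}\rho\Gamma(f)\Big]\le0.\tag{6}$$

*Averaging over $S$.* Taking $J=[m]$ in (4) gives $\mathrm EW_k\le m\mathfrak C(H_k)$. By Jensen's inequality, deleting an index from $J$ cannot increase the Rademacher averages in (4). Hence changing one sample point changes $W_k$ by at most 1. Put

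$$\Omega(f)=\frac{C_1}\rho\sum_t\alpha_t\big(m\mathfrak C(H_{k_t})+3\tau s_{k_t}\big).$$

For every $f$,
$$\frac{C_1}\rho\Gamma(f)-\Omega(f)\le\frac{C_1}\rho\sup_k\,[W_k-\mathrm EW_k-2\tau s_k],$$
and the right-hand side has nonpositive expectation by Lemma 5(ii). Together with (6), this verifies the hypothesis of Lemma 5(i), and the theorem follows. $\square$

## B Proofs of the lemmas

### B.1 Lemma 5

(i) Let $\Psi(S)=\sup_f[R(f)-\widehat R_{S,\rho}(f)-2\Omega(f)/m]$. Introduce an independent sample $((x_i',y_i'))_i$, and exchange the two $i$th points when $\sigma_i=1$. This gives

$$m\,\mathrm E\Psi\le\mathrm E\sup_f\Big[\sum_i\gamma(\sigma_i,\rho_f(x_i,y_i))+\sum_i\gamma(-\sigma_i,\rho_f(x_i',y_i'))-2\Omega(f)\Big].$$

Splitting the supremum in two shows that $\mathrm E\Psi\le0$. Now apply McDiarmid's inequality to $\Psi$, whose differences are at most $1/m$.

(ii) McDiarmid's inequality gives, for $u\ge0$,
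$$\Pr\big[Y_k-\mathrm EY_k>\sqrt{m\log(k+1)}+u\big]\le(k+1)^{-2}e^{-2u^2/m}.$$
Summing over $k$ and integrating over $u$ gives
$$\mathrm E\sup_k\big[Y_k-\mathrm EY_k-\sqrt{m\log(k+1)}\big]\le\sqrt{\pi m/8}\le\sqrt{m\log2}.$$
The claim follows because $\log(k+1)\ge\log 2$. $\square$

### B.2 Lemma 6

For a bounded nonempty set $T$ in a Euclidean space, let $\beta(T)=\mathrm E\sup_{v\in T}\langle\epsilon,v\rangle$. Define $g(T)$ in the same way with a standard Gaussian vector. We use two known results.

- [Bednorz and Latała, 2014, Theorem 1.1] There are sets $T_1,T_2$ with $T\subseteq T_1+T_2$, $\sup_{v\in T_1}\|v\|_1\le C\beta(T)$ and $g(T_2)\le C\beta(T)$.
- [Talagrand, 2005, Section 2.1] If $0\in T'$, then $T'$ lies in the closed convex hull of $0$ and a sequence $(u_n)_{n\ge1}$ with $\|u_n\|_2\sqrt{\log(n+1)}\le Cg(T')$.

Let $J$ attain the minimum in (4). Put $T^l=\{(P_lh(x_i))_{i\in J}:h\in H\}$, $\beta_l=\beta(T^l)$ and $B=\sum_l\beta_l$. If $\beta_l=0$, then $T^l$ is a single point and we discard $l$. If every $l$ is discarded, one message with all $z_i=0$ suffices.

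Apply the first result to $T^l$ and the second to the resulting set $T_2-T_2$. We obtain vectors $u_{l,n}$ with $\|u_{l,n}\|_2^2\log_2(n+1)\le C\beta_l^2$ such that every $h\in H$ has a representation

$$\big(P_l(h(x_i)-h^0(x_i))\big)_{i\in J}=\eta_l+\sum_n\lambda_{l,n}u_{l,n},\qquad\|\eta_l\|_1\le C\beta_l,\quad\lambda_{l,n}\ge0,\quad\sum_n\lambda_{l,n}\le1 .$$

The sum can be taken finite, since an arbitrarily small approximation error can be absorbed into $\eta_l$.

The messages are the pairs $(l,n)$ with $n\ge0$. Let $\mu(l,n)=w_n\beta_l/B$ and $z(l,0)=0$. For $n\ge1$ let

$$z(l,n)=\frac B{\beta_l}\log_2(n+1)\,u_{l,n},\qquad \nu(l,n)=\frac{\beta_l}B\cdot\frac{\lambda_{l,n}}{\log_2(n+1)},$$

with $z_i=0$ for $i\notin J$. Assign the rest of the mass $\beta_l/B$ to $\nu(l,0)$.

The index $l$ has the same law under $\nu$ and $\mu$, so $\mathrm{KL}(\nu\|\mu)\le\mathrm E_\nu\log(1/w_n)\le3\log2$. Next,

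$$\mathrm E_\nu\sum_i\|z_i\|_2^2=\sum_{l,n}\frac B{\beta_l}\lambda_{l,n}\log_2(n+1)\|u_{l,n}\|_2^2\le CB^2 .$$

For $i\in J$, (F1) shows that $h(x_i)-h^0(x_i)-\mathrm E_\nu Q_lz_i$ equals $\sum_lQ_l\eta_{l,i}$ up to a multiple of $\mathbf 1$. By (F2) with one term, $\|Q_l\eta_{l,i}\|_\infty\le\|\eta_{l,i}\|_1$. These indices therefore contribute at most $CB$ to the last sum in the lemma. Each $i\notin J$ contributes at most 1. $\square$

### B.3 Lemma 7

The proof uses a negative offset, as in Liang et al. [2015]. Its Cauchy–Schwarz step across scales is modeled on the treatment of ellipsoids in Talagrand [2005].

*A smooth loss.* By rescaling, assume $\rho=\pi/2$. Let $\Phi(t)$ equal $1$ for $t\le0$, $\cos^2t$ on $[0,\pi/2]$, and $0$ for $t\ge\pi/2$. Put $\zeta=\Phi(1-\Phi)$. Checking the three ranges of $t$ gives $\gamma(s,t)\le s\Phi(t)-\zeta(t)$ for $s=\pm1$. With $U=(\Phi(r_i))_i$ and $M=\mathrm E\sum_i\zeta(r_i)$, it thus suffices to prove

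$$\mathrm E\langle\sigma,U\rangle\le M+C(\sqrt{Iv}+\Lambda).\tag{7}$$

We have $|\Phi'|=2\sqrt\zeta\le1$, and $\Phi'$ is 2-Lipschitz. Hence $|t'-t|\le a+a'$ implies

$$|\Phi(t')-\Phi(t)|\le\min\{1,\ 2a\sqrt{\zeta(t)}+a^2+a'\}\le\min\{1,\ \zeta(t)/6+7a^2+a'\}.\tag{8}$$

*Estimates at each scale.* For $k\ge1$, let $\mathbf Z_k$ consist of three conditionally independent blocks of $2^k$ copies of $Z$. Let $\tilde r_i$ be the median of the three block estimates of $r_i$.

Then $|\tilde r_i-r_i|\le A_i+A_i'$, where $A_i$ is the median of three conditionally independent copies of $a_i$, and $A_i'$ is the sum of the three copies of $a_i'$. The quantity $A_i^4$ is at most the sum of the three pairwise products of the copies of $a_i^2$. Therefore

$$\mathrm E[A_i^4\mid\sigma]\le3V_i^2/4^k,\qquad \mathrm E\sum_iA_i'\le3\Lambda .$$

For $k=0$, take $\mathbf Z_0$ empty, $\tilde r=0$, $A_i=|r_i|$ and $A_i'=0$. The same bounds hold.

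Let $\hat U_k(\mathbf Z_k)=(\Phi(\tilde r_i))_i$ and $d_k^2=\mathrm E\|U-\hat U_k\|_2^2$. Inequality (8) gives

$$\mathrm E\|U-\hat U_k\|_1\le\frac M6+\frac{7\sqrt3\,v}{2^k}+3\Lambda,\qquad d_k^2\le\frac M3+6\Lambda+2\sum_i\mathrm E\min\Big\{1,\frac{147V_i^2}{4^k}\Big\}.\tag{9}$$

For all $x\ge0$ we have $\sum_{k\ge0}2^k\min\{1,x^2/4^k\}\le4x$. Hence, for every integer $N\ge0$,

$$\sum_{k=0}^N2^kd_k^2\le C\big(2^N(M+\Lambda)+v\big).\tag{10}$$

*Resampling.* We next lower the information that these estimates carry about $\sigma$. Draw $\sigma'$ from the conditional law of $\sigma$ given $\mathbf Z_k$. Generate $\mathbf Z_k'$ from $\sigma'$ in the same way that $\mathbf Z_k$ was generated from $\sigma$, and set $U_k=\hat U_k(\mathbf Z_k')$. Given $\sigma$, carry out the whole construction independently for each $k$.

The pairs $(\sigma,\mathbf Z_k)$, $(\sigma',\mathbf Z_k)$ and $(\sigma',\mathbf Z_k')$ have the same law. The triangle inequality therefore gives

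$$\mathrm E\|U-U_k\|_2^2\le9d_k^2,\qquad \mathrm E\|U-U_k\|_1\le3\,\mathrm E\|U-\hat U_k\|_1.\tag{11}$$

Let $J_k=I(\sigma;\mathbf Z_k)$ and $K_k=I(\sigma;\mathbf Z_k')$, so that $K_0=0$. For $k\ge1$, the blocks $\mathbf Z_k$ and $\mathbf Z_k'$ are independent given $\sigma'$, and $(\sigma',\mathbf Z_k,\mathbf Z_k')$ is distributed as $(\sigma,\mathbf Z_{k+1})$. Data processing along $\sigma\to\mathbf Z_k\to\mathbf Z_k'$ gives

$$K_k\le I(\mathbf Z_k;\mathbf Z_k')=2J_k-J_{k+1}.$$

These bounds telescope:

$$\sum_{k\ge1}2^{-k}K_k\le J_1\le6I.\tag{12}$$

*Chaining.* For any finitely valued random vector $X$, the Donsker–Varadhan inequality gives $\lambda\mathrm E\langle\sigma,X\rangle\le I(\sigma;X)+\frac{\lambda^2}2\mathrm E\|X\|_2^2$ for all $\lambda>0$. Thus
$$\mathrm E\langle\sigma,X\rangle\le\sqrt{2I(\sigma;X)\,\mathrm E\|X\|_2^2}.$$
By conditional independence, $I(\sigma;U_k-U_{k-1})\le K_k+K_{k-1}$. Using (10)–(12) and Cauchy–Schwarz,

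$$\begin{aligned}\sum_{k=1}^N\mathrm E\langle\sigma,U_k-U_{k-1}\rangle&\le3\sum_{k=1}^N\sqrt{2(K_k+K_{k-1})}\,(d_k+d_{k-1})\\&\le C\sqrt{I\big(2^N(M+\Lambda)+v\big)}\\&\le\frac{M+\Lambda}2+C2^NI+C\sqrt{Iv}.\end{aligned}$$

The vector $U_0$ is constant, so $\mathrm E\langle\sigma,U_0\rangle=0$. By (9) and (11),
$$\mathrm E\langle\sigma,U-U_N\rangle\le M/2+C2^{-N}v+9\Lambda.$$

If $v\ge I$, choose $N$ with $2^N\le\sqrt{v/I}<2^{N+1}$. If $v<I$, choose $N=0$; the chain is then empty and $v\le\sqrt{Iv}$. In both cases (7) follows. $\square$

## C Proof of Theorem 2

We hash the labels, as in the count-min sketch [Cormode and Muthukrishnan, 2005], and apply the contraction inequality of Maurer [2016] and Cortes et al. [2016]. We need it with an additive offset: if $|\phi_i(f)-\phi_i(f')|\le\|F_i(f)-F_i(f')\|_2$ for all $f,f'$, then

$$\mathrm E\sup_f\Big[\sum_i\sigma_i\phi_i(f)-\Omega(f)\Big]\le\mathrm E\sup_f\Big[\sqrt2\sum_i\langle\epsilon_i,F_i(f)\rangle-\Omega(f)\Big].\tag{13}$$

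The usual proof covers the offset. For one index at a time, write the average over $\sigma_i$ as a supremum over pairs $(f,f')$, use $\|x\|_2\le\sqrt2\,\mathrm E|\langle\epsilon,x\rangle|$, and remove the absolute value by symmetry in $(f,f')$.

*Proof of Theorem 2.* The coefficient $\sqrt{\log c}$ follows from Theorem 1 with $j=c$ and $b=1$. We prove the bound with coefficient $\sqrt{\log(2/\rho)}$.

Let $\eta=\rho^2/144$ and $K=\lceil16/\eta^2\rceil$. By the Gilbert–Varshamov bound, there are $K$ words in $\{0,1\}^L$ at pairwise Hamming distance at least $L/4$, with $L\le C\log(2/\rho)$. Let $\pi$ assign an independent uniform word to each label. For a probability vector $v$ on $\mathcal Y$, let $v^\pi$ be its image on the $K$ words.

Fix $v$ and $y$, and let $y^*$ maximize $v_{y'}$ over $y'\ne y$. Let $T$ consist of $y$, $y^*$ and all labels of mass at least $\eta$, so that $|T|\le2/\eta$. The map $\pi$ is injective on $T$ except with probability at most $1/8$.

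The labels outside $T$ place a load on each word, and the squared loads have expected sum at most $\eta+1/K\le2\eta$. So all these loads are at most $\rho/3$, except with probability at most $18\eta/\rho^2=1/8$. Consequently, with probability at least $3/4$, the margin of $v^\pi$ at $\pi(y)$ is within $\rho/3$ of the margin of $v$ at $y$.

Let $r_i^\pi(f)$ be the margin of $f(x_i)^\pi$ at $\pi(y_i)$. Let $\varphi$ be the ramp that falls from 1 at $\rho/3$ to 0 at $2\rho/3$. Let $\chi$ be the ramp that rises from 0 at $1/4$ to 1 at $3/4$. Then

$$1_{\rho_f(x_i,y_i)\le0}\le\chi\big(\mathrm E_\pi\varphi(r_i^\pi(f))\big)\le1_{\rho_f(x_i,y_i)\le\rho}.$$

Hence $\gamma(\sigma_i,\rho_f(x_i,y_i))$ is at most $\sigma_i$ times the middle expression.

Put $\Omega(f)=\frac{24}\rho\sum_t\alpha_t\omega_{k_t}$, with $\omega_k$ chosen below. Apply (13) to remove $\chi$, move $\mathrm E_\pi$ outside the supremum, and apply (13) to remove $\varphi$ and the margin. The resulting expression is linear in the weights $\alpha_t$, so

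$$\mathrm E\sup_f\Big[\sum_i\gamma(\sigma_i,\rho_f(x_i,y_i))-\Omega(f)\Big]\le\frac{24}\rho\,\mathrm E\sup_k[Y_k-\omega_k],\qquad Y_k=\sup_{h\in H_k}\sum_i\langle\epsilon_i,h(x_i)^\pi\rangle .$$

Fix $\pi$. By assumption, the supremum in $Y_k$ can be restricted to classifiers. For a classifier $h$, the $i$th summand is a sign determined by the word assigned to its prediction. That word is $(h(x_i,A_l))_{l\le L}$, where $A_l=\{y:\pi(y)_l=1\}$.

Any sign-valued function on the words is $4/\sqrt L$-Lipschitz for the Euclidean distance. Replace $\epsilon_i$ by $\sigma_i\epsilon_i$, which has the same law, and apply (13) to $\sigma$. This gives

$$\mathrm E[Y_k\mid\pi]\le\frac{4\sqrt2}{\sqrt L}\sum_{l\le L}m\,\mathfrak R_m(H_k^{A_l})\le6\sqrt L\,m\,\mathfrak R_{m,c}(H_k).$$

Changing one pair $(x_i,\epsilon_i)$ changes $Y_k$ by at most 2. Take
$$\omega_k=6\sqrt L\,m\,\mathfrak R_{m,c}(H_k)+4\sqrt{m\log(k+1)}.$$
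Lemma 5(ii), applied to $Y_k/2$, gives $\mathrm E\sup_k[Y_k-\omega_k]\le0$. Lemma 5(i) completes the proof. $\square$

## D Proof of Theorem 3

### D.1 Part (a)

Let $x=(u,a)$ be uniform on $[D]\times\{0,1\}^{c-1}$, and let the true label always be $c$. We call $u$ the cell of $x$. For each map $\pi:[D]\to[c-1]$ that uses every label at most $\lceil2D/(c-1)\rceil$ times, put in $H$ the function

$$h_\pi(x,y)=2\rho\,(a_y+1_{\pi(u)=y})\quad(y<c),\qquad h_\pi(x,c)=4\rho .$$

Its margin is $0$ if $a_{\pi(u)}=1$ and $2\rho$ otherwise.

*Complexity.* For $|A|\le j$, the part of $h_\pi(x,A)$ that depends on $\pi$ is $2\rho1_{u\in B}$, where $B=\pi^{-1}(A)$. Here $|B|\le t:=\min\{D,j\lceil2D/(c-1)\rceil\}$, and $jD/c\le t\le5jD/c$. There are at most $(ec/j)^t$ such sets $B$. For $0<\theta\le2$, each satisfies

$$\mathrm E\exp\Big(\theta\sum_i\sigma_i1_{u_i\in B}\Big)\le\exp(mt\theta^2/D).$$

The expected maximum over $B$ of the sum is therefore at most $t\log(ec/j)/\theta+mt\theta/D$. Taking $\theta^2=D\log(ec/j)/m\le2$ gives

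$$\mathfrak R_{m,j}(H)\le20\rho\,\frac jc\sqrt{\frac{D\log(ec/j)}m}.$$

Multiplying by $\kappa(c,j)$ proves the first claim.

*Generalization gap.* We have

$$R(h_\pi)-\widehat R_{S,\rho}(h_\pi)=\frac1{2m}\sum_uY_{u,\pi(u)},\qquad Y_{u,y}=\sum_{i:u_i=u}(1-2a_{i,y}).$$

Condition on the cells of the sample points, and let $n_u$ be the number of points in cell $u$. The $Y_{u,y}$ are then independent sums of $n_u$ uniform signs. Choose $\pi$ one cell at a time, each time taking the best label whose capacity is not exhausted. At least $\max\{2,c/2\}$ labels are available at every step.

We claim that the maximum of $M\ge2$ independent sums of $n\ge1$ signs has mean at least $\frac18\sqrt{n\ell}$, where $\ell=\min\{n,\lfloor\log_2M\rfloor\}$. Split each sum into $\ell$ blocks of size at least $n/(2\ell)$. With ties broken at random, the signs of the block sums are uniform and independent of their absolute values, which have mean at least $\sqrt{n/(4\ell)}$. With probability at least $1-1/e$, some sum has all its block signs positive. Choose the first such sum if there is one, and the first sum otherwise. The chosen sum has mean at least $(1-2/e)\sqrt{n\ell}/2$, which proves the claim.

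By the Paley–Zygmund inequality, $n_u\ge m/(2D)$ with probability at least $1/8$. Since $m/D\ge\log c$, we obtain $\mathrm EY_{u,\pi(u)}\ge C^{-1}\sqrt{(m/D)\log c}$. Summing over $u$ proves the second claim. $\square$

### D.2 Part (b)

Let $K=\min\{c-1,\lfloor1/(2\rho)\rfloor-3\}\ge2$. Use the construction of part (a) on $K+1$ labels, and give all other labels score zero. The margins do not change, so the expected gap is at least $C^{-1}\sqrt{D\log(K+1)/m}$. This has the claimed order.

Let $H_1$ contain all classifiers that depend only on $u$. Let $H_2$ contain all classifiers that depend on at most one bit of $a$ and on nothing else. Both families are closed under merging. With $\mathbf e_y$ denoting a basis vector, let $\mathcal G$ consist of the ensembles

$$f_\pi=2\rho\,\mathbf e_{\pi(u)}+2\rho\sum_{y\le K}\Big(a_y\mathbf e_y+(1-a_y)\frac{\mathbf 1}c\Big)+4\rho\,\mathbf e_{K+1}+\big(1-2\rho(K+3)\big)\frac{\mathbf 1}c .$$

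The difference $f_\pi(x)-h_\pi(x)$ is a multiple of $\mathbf 1$, so $f_\pi$ and $h_\pi$ have the same margins. Each $f_\pi$ puts weight $2\rho$ on $H_1$ and the rest on $H_2$. Cauchy–Schwarz gives $\mathfrak R_m(\Pi_1(H_1))\le\sqrt{D/m}$. Massart's lemma, together with $2K+2\le1/\rho$ and $D\ge\rho^{-3}$, gives

$$\mathfrak R_m(\Pi_1(H_2))\le\sqrt{2\log(2K+2)/m}\le\rho\sqrt{D/m}.\qquad\square$$

### D.3 Part (c)

Put $\ell=\max\{1,\lfloor\log_2b\rfloor\}$, $G=\lfloor1/(192\rho^2)\rfloor$, $L=\lfloor\frac12\log_2p\rfloor$ and $n=G2^\ell$. Let $x=(u,g,i)$ be uniform on $[L]\times[G]\times[\ell]$. The number of points, $N=LG\ell$, is of order $\rho^{-2}\log(eb)\log p$ and satisfies $2\le N\le m$.

Index $2^\ell$ of the labels by $w\in\{0,1\}^\ell$, and let the true label always be $w=0$. For $v=(v_1,\dots,v_L)\in([-1,1]^n)^L$, define

$$f_v(x,0)=\tfrac14+2\rho,\qquad f_v(x,w)=\tfrac14w_i(1+v_{u,g,w})\quad(w\ne0).$$

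All other labels have score zero. The scores lie in $[0,\frac12]$ and sum to at most $b$, and $v\mapsto f_v$ is affine.

Given a set $T$ of points, let $w^{u,g}$ be its indicator pattern on $\{(u,g)\}\times[\ell]$, and set $v_{u,g,w}=8\rho\,1_{w=w^{u,g}}$. Then $f_v$ has margin $0$ on $T$ and margin $2\rho$ elsewhere. Moreover, $\|v_u\|_2=8\rho\sqrt G\le1/\sqrt3$.

We now place all these vectors $v$ in the convex hull of at most $p$ sign vectors. By Carathéodory's theorem, there is a 4-wise independent vector $s$ of $n$ uniform signs whose support has size at most $(n+1)^4\le\sqrt p$. Hölder's inequality, in the form

$$\mathrm E|X|\ge(\mathrm EX^2)^{3/2}(\mathrm EX^4)^{-1/2},\tag{14}$$

gives $\mathrm E|\langle s,z\rangle|\ge\|z\|_2/\sqrt3$ for all $z$. The left-hand side is the support function of the compact convex set $\{\mathrm E[\theta(s)s]:|\theta|\le1\}$. That set therefore contains the ball of radius $1/\sqrt3$, and we can write $v_u=\mathrm E[\theta_u(s)s]$.

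Given $s$, draw signs $t_u$ with means $\theta_u(s)$. Then $v=\mathrm E(t_1s,\dots,t_Ls)$. There are at most $2^L\sqrt p\le p$ vectors of the form $(t_1s,\dots,t_Ls)$. Take the corresponding functions as the one-element families, with repetitions if needed.

Let $n_x$ be the number of occurrences of $x$ in $S$. Maximizing over $T$ gives

$$\Delta(\mathcal G)\ge\frac1{2m}\sum_x\mathrm E|n_x-m/N|.$$

The variance $\varsigma^2$ of $n_x$ is at least $m/(2N)\ge1/2$, and its fourth central moment is at most $3\varsigma^4+\varsigma^2\le5\varsigma^4$. By (14), $\Delta(\mathcal G)\ge C^{-1}\sqrt{N/m}$. $\square$

## E Relationship with other bounds

The closest improvement of (1) is the voted risk minimization bound of Cortes et al. [2016, Section 4]. For multi-class classification it uses $\mathfrak R_m^{\rm vec}(H_k)\le c\,\mathfrak R_m(\Pi_1(H_k))$ and a remainder of the same order as in (1). The last statement of Theorem 1 gives this complexity term with the smaller remainder.

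Merged labels can also improve the complexity term by a polynomial factor. Let $m\ge c$, let $x$ be uniform on the standard basis of $\mathbb R^n$ with $n\ge m^2$, and let
$$H=\{x\mapsto(\mathbf 1+Wx)/2:\|W\|_{\rm op}\le1\}.$$
Cauchy–Schwarz gives $\mathfrak R_{m,c}(H)\le\frac12\sqrt{c/m}$. With probability at least $1/2$ the sample points are distinct. In that case the empirical vector complexity is $1/(2m)$ times the expected nuclear norm of an $m\times c$ sign matrix $\mathcal E$. This norm is at least $mc/\|\mathcal E\|_{\rm op}$, and $\mathrm E\|\mathcal E\|_{\rm op}\le C\sqrt m$. Hence

$$\kappa(c,c)\,\mathfrak R_{m,c}(H)\le C\sqrt{\frac{c\log c}m},\qquad\text{whereas}\qquad \mathfrak R_m^{\rm vec}(H)\ge\frac c{C\sqrt m}.$$

Lei et al. [2019], Foster and Rakhlin [2019] and Musayeva et al. [2019] obtain sublinear dependence on $c$ through worst-case complexities or fat-shattering dimensions. Their bounds concern a single family and are in general incomparable with ours. The need for a linear factor with single-label complexities was shown by Maximov and Reshetova [2015] and by Foster and Rakhlin [2019, Proposition 1]. The case $j=1$ of Theorem 3(a) is a result of that known kind. Measuring a multi-class family through binary groupings of its labels goes back at least to Ben-David et al. [1995], in the distribution-free setting.

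For binary votes over a finite class, Larsen and Schalburg [2025] removed the logarithm of $m$ from the square-root term by combining sampling with contraction. Their bound also improves when the margin error is small, which ours does not. Høgsgaard [2026] and Alon et al. [2026] prove sharp distribution-free bounds for binary votes and for scalar classes, respectively. None of these three results treats multi-class ensembles with mixture-weighted complexities.
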